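# The Price of Universality in Lossy Data Compression with Bounded Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In *lossless* compression over a finite alphabet, two-stage minimum description length (MDL) codes achieve the entropy of every i.i.d. source. We consider the *lossy* problem in which each letter must be reproduced within distance 1 in a given norm on $\mathbb R^d$, with unit ball $K$. The source alphabet is a compact set containing $3K$. Lossy maximum likelihood estimators (MLEs) are known to be consistent here, but we show that no universal code exists. The minimax excess rate per symbol over i.i.d. sources converges to

$$\log i^*(K),$$

where $i^*(K)$ is the fractional illumination number of $K$. This is one bit for every smooth norm and $d$ bits for the maximum norm. Every sequence of codes loses this much on some fixed source (without a density), and a lossy MDL code never loses more.

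If the code may make errors of size $1+e^{-b}$, the minimax excess rate has exact order $\min\{1,\sqrt{b/n}\}$ at large block-lengths $n$, for the Euclidean norm with $d\ge2$ and $b\ge2\log n$. In contrast, a suitably selected and smoothed lossy MLE, trained offline on $n$ i.i.d. samples, has expected excess rate $O(n^{-1/2}\log n)$ at the exact tolerance, uniformly over sources. For every norm in dimension $d\geq2$, no estimator has a uniform rate faster than $n^{-1/2}$.

## 1 Introduction

A statistical estimate can be turned into a compression algorithm in two ways. We can fit a distribution to training data and build it into the encoder and the decoder. Or we can fit it to the string being compressed and transmit it first, as in the MDL principle. For lossless compression of a finite-alphabet i.i.d. source, both methods can be made asymptotically optimal.

Harrison and Kontoyiannis [8] carried this picture over to lossy compression. There the likelihood of a distribution $Q$ is $Q^n(B(x_1^n,D))$, the probability of the distortion-ball around the data. Suppose that the reproduction alphabet $T\subset\mathbb R^d$ is compact, the distortion $\rho(x,\cdot)$ is continuous, and $\inf_y\rho(x,y)\le D$ for all $x$. Their Theorem 4.1 says that the lossy MLEs of a stationary ergodic source then converge to the set of optimal reproduction distributions.

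They caution that using these estimators offline may overfit, and they turn to the lossy MDL estimators (MDLEs), which minimize

$$-\log Q^n(B(X_1^n,D))+L(Q). \tag{1.1}$$

Here $L(Q)$ is the length of a description of $Q$. Their Theorem 4.2 states that lossy MDLEs are consistent and achieve the optimal rate, under similar assumptions and regularity conditions on $L$ that are not spelled out.

We determine how far these conclusions extend when the error in *every* letter must stay within a fixed tolerance. This is the criterion of near-lossless compression and of $\epsilon$-entropy [20], and it satisfies all the hypotheses of [8, Theorem 4.1]. We ask two questions. What is the best rate that a code can guarantee without knowing the source? How quickly can a good codebook distribution be learned offline?

The two methods turn out to exchange roles. No source-independent choice of $L$ achieves the optimal rate, and neither does any other code. We compute the unavoidable loss exactly (Section 3) and study how it decreases when the tolerance is relaxed (Section 4). For i.i.d. sources, the loss of the offline method can be made to vanish uniformly (Section 5).

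Earlier work on lossy likelihoods gives conditions for consistency [7][9] and for identifying a model class [13]. On finite alphabets the minimax excess rate tends to zero [14]. The impossibility results of [6][22] rely on alphabets that cannot be covered by finitely many distortion-balls. Here the alphabets are compact, the distortion is continuous, and the loss is finite and positive. We know of no earlier determination of this loss, or of the rates in Sections 4 and 5.

[Throughout, logarithms are natural and code-lengths are in nats, so one bit is $\log2$.]

## 2 Codes and Measures under a Maximum-Error Criterion

Fix a norm on $\mathbb R^d$, with closed unit ball $K$ and open unit ball $K^\circ$. The source alphabet is a compact set $S\supseteq3K$, and the reproduction alphabet is $T:=S+K$. We take

$$\rho(x,y):=\max\{\|x-y\|-1,\,0\},\qquad D:=0.$$

Let $\Theta$ be the set of all probability measures on $T$. Writing $f_Q(x):=Q(x+K)$, the lossy likelihood is $Q^n(B(x_1^n,0))=\prod_if_Q(x_i)$. For a source with marginal $P$, the rate of $Q$ and the optimal rate are

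$$R(P,Q):=-\int\log f_Q\,dP,\qquad R(P):=\inf_{Q\in\Theta}R(P,Q).$$

For an i.i.d. source, $R(P)$ is the rate-distortion function. Define $R^\circ(P,Q)$ and $R^\circ(P)$ in the same way from $f^\circ_Q(x):=Q(x+K^\circ)$. Mass outside $T$ is useless, so we may also allow $Q$ to be any probability measure on $\mathbb R^d$. In particular, $R(P)$ and $R^\circ(P)$ are invariant under translations of $P$.

Fix *reference points* $p_1,\dots,p_N\in S$ whose open unit balls cover $S$, and let $U$ be uniform on them. Then $R(P)\le R^\circ(P)\le\log N$. The letter $C$ denotes constants that depend only on $S$, $N$ and the norm.

A code maps each $x_1^n$ measurably to a reproduction $y_1^n$, which it describes with a uniquely decodable codeword of length $l_n(x_1^n)$. It has *slack* $\delta\geq0$ if always $\max_i\|x_i-y_i\|\le1+\delta$. The minimax excess rate is

$$\Delta_n(\delta):=\inf_{\text{codes with slack }\delta}\ \sup_P\Big[\frac1nE\,l_n(X_1^n)-R(P)\Big],$$

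where the $X_i$ are i.i.d. with law $P$ on $S$.

Our upper bounds approximate $Q$ by a sample from it, an idea due to Maurey [19].

**Lemma 2.1. (Sampling)** *If $Y_1,\dots,Y_m$ are i.i.d. with law $Q$, and $H$ of them fall in a set $A$, then*

$$E\frac{m}{1+H}\le\frac1{Q(A)},\qquad E\Big[-\log\frac{1+H}{m+N}\Big]\le-\log Q(A)+\frac Nm. \tag{2.1}$$

*Proof.* For $q=Q(A)>0$ we have $E[1/(1+H)]=(1-(1-q)^{m+1})/((m+1)q)$. This gives the first bound, and Jensen's inequality gives the second. ∎

The next lemma is the usual random coding argument [11], in a form valid for every string.

**Lemma 2.2. (From lists to codes)** *Let $Q$ be uniform on a list of $M$ points that includes the reference points. There is a code with slack $\delta$ such that, for all $x_1^n$,*

$$l_n(x_1^n)\le-\sum_i\log Q\big(x_i+(1+\delta)K\big)+C\log(Mn).$$

*Proof.* Classify strings according to which list points lie within $1+\delta$ of each letter. There are at most $2^{Mn}$ classes. Draw codewords independently from $Q^n$. Each matches a given class with some probability $q\ge M^{-n}$, so the first $\lceil Mn/q\rceil$ all fail with probability at most $e^{-Mn}$. Hence some codebook has no such failure in any class. Describe the index $j$ of the first match by an Elias code, using $\log j+2\log\log(ej)+O(1)$ nats. ∎

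**Lemma 2.3. (A two-stage code)** *Let $m\geq1$ and $r,\epsilon\in(0,1]$, with $r+\epsilon\le1+\delta$. There is a code with slack $\delta$ such that, for all $x_1^n$ and all $Q$,*

$$l_n(x_1^n)\le-\sum_i\log Q(x_i+rK)+\frac{nN}m+md\log\frac C\epsilon+C\log\big((m+N)n\big).$$

*Proof.* Fix an $\epsilon$-net of $T$ with at most $(C/\epsilon)^d$ points. The encoder describes a list of $m$ net points, appends the reference points, and applies Lemma 2.2. It chooses the list that gives the shortest description. To bound this length, sample $m$ points from $Q$ and round them to the net. A point of $x_i+rK$ moves to a point of $x_i+(1+\delta)K$, so the result follows from (2.1). ∎

## 3 The Best Universal Rate

Our converse applies to any length functions satisfying

$$l_n(x_1^n)\ge-\log W_n(B(x_1^n,0)) \tag{3.1}$$

for some measures $W_n$ on $T^n$ of total mass at most one. By the lossy Kraft inequality [11], this includes all codes with slack $0$: give each reproduction string the mass $e^{-\text{length}}$. It also includes Bayesian mixtures, and the infimum of (1.1) for every $L$, by taking $W_n=\sum_Qe^{-L(Q)}Q^n$.

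Let $P_a$ denote the translate of $P$ by $a\in\mathbb R^d$.

**Theorem 3.1. (Universal codes achieve the open-ball rate)**

*(a) Fix $P$ and a sequence $(l_n)$ satisfying (3.1). For Lebesgue-almost every $a$ with $P_a(S)=1$, the i.i.d. source with law $P_a$ satisfies*

$$E\,l_n\ge nR^\circ(P_a)\ \text{ for all }n,\qquad\liminf_{n\to\infty}\frac{l_n}n\overset{a.s.}{\ge}R^\circ(P_a).$$

*(b) There is a description length $L$, not depending on the source, such that every stationary ergodic source with marginal $P$ satisfies*

$$\limsup_{n\to\infty}\frac1n\inf_{Q\in\Theta}\Big[-\log Q^n(B(X_1^n,0))+L(Q)\Big]\overset{a.s.}{\le}R^\circ(P).$$

*A single sequence of two-stage codes with slack $0$ satisfies the same bound.*

Part (a) holds for almost every parameter, like Rissanen's lossless converse [21]. There the loss is of order $\log n$ per block. Here it can be of order $n$.

To quantify it, call a finitely supported measure $\nu\ge0$ a *weighted cover* if $\nu(x+K^\circ)\ge1$ for all $x\in K$, and let

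$$i^*(K):=\inf\{\nu(\mathbb R^d):\nu\text{ is a weighted cover}\}.$$

This is Naszódi's fractional illumination number [17], in the covering form of [1, Section 1.5]. It is the fractional version of the quantity in the Levi–Hadwiger covering conjecture.

**Theorem 3.2. (The price of universality)** *For every norm and every $d\geq1$,*

$$\max_P\,[R^\circ(P)-R(P)]=\inf_n\Delta_n(0)=\lim_{n\to\infty}\Delta_n(0)=\log i^*(K).$$

*Moreover, for every sequence $(l_n)$ satisfying (3.1), there is an i.i.d. source with $R(P)=0$ on which $\liminf_n l_n/n\ge\log i^*(K)$ a.s.*

The simplest example is the uniform distribution on $\{a-1,a+1\}\subset\mathbb R$. A code that knows $a$ needs no bits. But a sequence of codes uses only countably many reproduction letters, so for most $a$ it must distinguish the two source letters.

### 3.1 Proof of Theorem 3.1

*(a)* We first derive a Kuhn–Tucker condition, of the kind used in portfolio theory [3] and in sample converses [10].

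Let $\mathcal F$ be the closure of $\{f_Q^\circ\}$ in $L^2(P)$, a weakly compact convex set. The convex functional $\Phi(f):=-\int\log f\,dP$ is lower semicontinuous on $\mathcal F$ by Fatou's lemma, hence weakly so. It therefore has a minimizer $h$, and $\Phi(h)\le R^\circ(P)<\infty$.

Take $f^\circ_{Q_j}\to h$ almost everywhere. Mixing $Q_j$ with $U$ and letting $j\to\infty$ gives

$$R^\circ(P)\le\Phi\big((1-\epsilon)h+\epsilon/N\big)\le\Phi(h)-\log(1-\epsilon).$$

Thus $\Phi(h)=R^\circ(P)$.

For $f\in\mathcal F$, minimality gives $\int\epsilon^{-1}\log(1+\epsilon(f/h-1))\,dP\le0$. The integrand is at least $-2\log2$ when $\epsilon\le1/2$, so Fatou's lemma yields $\int f/h\,dP\le1$. In particular,

$$\int_{y+K^\circ}\frac{dP}h\le1\qquad\text{for all }y\in\mathbb R^d. \tag{3.2}$$

Unit spheres have Lebesgue measure zero. By Fubini's theorem, for almost every $a$ and all $n$, the set of pairs $(x_1^n,y_1^n)$ with $\|x_i+a-y_i\|=1$ for some $i$ is null for $P^n\times W_n$. Fix such an $a$. Let the $X_i$ be i.i.d. with law $P$, and evaluate $l_n$ at $(X_1+a,\dots,X_n+a)$. Then

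$$E\,\frac{e^{-l_n}}{\prod_ih(X_i)}\le\int\prod_{i=1}^n\Big(\int_{y_i-a+K^\circ}\frac{dP}h\Big)\,W_n(dy_1^n)\le1.$$

Jensen's inequality gives $E\,l_n\ge n\Phi(h)$. By Markov's inequality and the Borel–Cantelli lemma, $l_n\ge-\sum_i\log h(X_i)-2\log n$ eventually, a.s. The strong law completes the proof of (a).

*(b)* Fix a countable dense subset of $T$. Let $\Theta_0$ consist of the uniform distributions on lists $(y_1,\dots,y_m,p_1,\dots,p_N)$, with $m\ge1$ and the $y_l$ in this subset. Let $L$ be the length function of any prefix code for $\Theta_0$. The two-stage code describes some $Q\in\Theta_0$ and then applies Lemma 2.2, choosing $Q$ to minimize the total length. By the ergodic theorem, both claims follow once we show that $\inf_{Q\in\Theta_0}R(P,Q)\le R^\circ(P)$.

Given any $Q$ and $m$, (2.1) provides $y_1,\dots,y_m\in T$ with

$$-\int\log\frac{1+\#\{l:\|x-y_l\|<1\}}{m+N}\,P(dx)\le R^\circ(P,Q)+\frac Nm.$$

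The integrand is bounded and the balls are open, so the left side is upper semicontinuous in $(y_1,\dots,y_m)$. We can therefore move the $y_l$ into the dense set at arbitrarily small cost. The left side then bounds the rate of a member of $\Theta_0$. Let $m\to\infty$ and take the infimum over $Q$. ∎

### 3.2 Proof of Theorem 3.2

Let $\nu$ be a weighted cover of total mass $\omega$. The sets $\{x:\nu(x+(1-\epsilon)K^\circ)\ge1\}$ are open, increase as $\epsilon\downarrow0$, and together cover $K$. So one of them contains $K$. For this $\epsilon$ and any $Q$, the probability measure $Q':=Q*\nu/\omega$ satisfies

$$Q'\big(x+(1-\epsilon)K^\circ\big)\ge f_Q(x)/\omega\qquad\text{for all }x. \tag{3.3}$$

Hence $R^\circ(P)\le R(P)+\log\omega$. Also, (3.3) and Lemma 2.3, with $r=1-\epsilon$, $\delta=0$ and $m=\lceil\sqrt n\rceil$, give $\Delta_n(0)\le\log\omega+O(n^{-1/2})$. Taking the infimum over $\nu$ proves the upper bounds.

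For the lower bounds we use a covering game, as McEliece and Posner [16] did for $\epsilon$-entropy. Let $P$ range over the probability measures on $K$, and $\nu$ over the finitely supported probability measures on $\mathbb R^d$. The payoff $\int P(y+K^\circ)\,\nu(dy)$ is affine in each variable. It is lower semicontinuous in $P$, which ranges over a compact convex set. Under these conditions Fan's minimax theorem [4] gives

$$\min_P\sup_yP(y+K^\circ)=\sup_\nu\min_{x\in K}\nu(x+K^\circ)=\frac1{i^*(K)}. \tag{3.4}$$

Let $P^*$ attain the minimum. Jensen's inequality gives $R^\circ(P^*)\ge\log i^*(K)$, while the point mass at the origin shows that $R(P^*)=0$. The translates $P^*_a$ with $a\in2K$ are all supported in $S$. Theorem 3.1(a) applied to them gives the remaining claims. ∎

### 3.3 Remarks about Theorems 3.1 and 3.2

**Values.** No open unit ball contains two opposite points of the unit sphere, so $i^*(K)\ge2$. Suppose the norm is smooth, and let $V$ be a uniformly random direction. With probability at least $1/2$, a given $x\in K$ lies in $tV+K^\circ$ for all small $t>0$. Fatou's lemma and (3.4) then give $i^*(K)=2$. In general $i^*(K)\le2^d$, with equality exactly for parallelotopes [1, Theorem 1.10]. So the price is one bit for $\ell_p$ with $1<p<\infty$, in every dimension, and $d$ bits for $\ell_\infty$.

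**Sources with densities.** If $P$ gives zero mass to every unit sphere, then $f_Q=f_Q^\circ$ $P$-almost everywhere, and $R^\circ(P)=R(P)$. In particular, the code of Theorem 3.1(b) achieves $R(P)$ whenever $P$ has a density.

**Inconsistency of lossy MDLEs.** Penalization can also destroy consistency. Let $d=1$, $K=[-1,1]$, $a\in[0,1]$, and let the source be i.i.d. uniform on $\{a-1,a+1,a+2\}$. Write $f_1,f_2,f_3$ for the values of $f_Q$ at these points. Always $f_1+f_3\le1$. The optimal $Q$, such as the uniform distribution on $\{a,a+2\}$, therefore have $(f_1,f_2,f_3)=(\frac12,1,\frac12)$.

Let $L$ be any description length that is finite on a weakly dense subset of $\Theta$. For all but countably many $a$, no $Q$ with $L(Q)<\infty$ has an atom at $a$. Such $Q$ also satisfy $f_1+f_2\le1$. Under both constraints, $f_1f_2f_3$ is maximized only at $(\frac13,\frac23,\frac23)$. By density this value can be approached, using measures close to the one with masses $\frac13,\frac23$ at $a-1,a+\frac32$.

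Since the empirical frequencies converge, the lossy MDLEs have $f_3\to\frac23$ a.s. Each of their weak limit points gives mass at least $\frac23$ to $[a+1,a+3]$, and so is not optimal. The lossy MLEs are consistent in this example, by [8, Theorem 4.1].

## 4 Relaxing the Tolerance

Theorem 3.2 concerns an exact tolerance. The next result shows how much of the loss remains when the code is allowed a slightly larger error than the benchmark $R(P)$.

**Theorem 4.1. (Excess rate with slack)** *For every norm, every $n\geq1$ and every $b\ge1$,*

$$\Delta_n(e^{-b})\le C\min\{1,\sqrt{b/n}\},$$

*and a two-stage code achieves this bound. For the Euclidean norm with $d\ge2$, $n\ge3000$ and $b\ge2\log n$,*

$$\Delta_n(e^{-b})\ge\tfrac1{14}\min\{1,\sqrt{b/n}\}.$$

*Proof.* For the upper bound, if $b\le n$, use Lemma 2.3 with $r=1$, $\epsilon=\delta=e^{-b}$ and $m=\lceil\sqrt{n/b}\rceil$. If $b>n$, quantize each letter to a reference point.

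For the lower bound we may assume $b\le n$, since $\Delta_n$ is monotone. Put

$$\delta=e^{-b},\qquad k=\lceil\sqrt{n/b}\rceil,\qquad M=\lfloor e^{b/4}\rfloor,\qquad t=\frac1{4k}.$$

Since $b\ge2\log n\ge16$, we have $k\le2\sqrt{n/b}\le\sqrt n/2$, $kM\le\delta^{-1/2}$ and $\log M\ge b/5$.

*The sources.* Place $kM$ equally spaced points on a circle of radius 2 about the origin. They are at least $8/(kM)\ge8\sqrt\delta$ apart. Call $y$ *inner* if $\|y\|\le1+\delta$. If an inner $y$ is within $1+\delta$ of a point $x$ on the circle, the parallelogram law gives $\|y-x/2\|^2\le3\delta$. Two such points $x$ are within $4\sqrt{3\delta}<8\sqrt\delta$ of each other. So an inner letter can reproduce at most one of our $kM$ points.

Split the points into $k$ groups of size $M$. Choose $\xi_j$ uniformly from group $j$, independently, and set $\xi_0=0$. Independently draw i.i.d. labels $Z_i$ with

$$\Pr(Z_i=0)=1-t,\qquad\Pr(Z_i=j)=t/k\quad(1\le j\le k), \tag{4.1}$$

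and let $X_i=\xi_{Z_i}$. Given $\xi$, this is an i.i.d. source with some law $P_\xi$. The uniform distribution on $\xi_1/2,\dots,\xi_k/2$ shows that $R(P_\xi)\le t\log k$.

If $Y_1^n$ is the output of a code with slack $\delta$, then

$$E\,l_n\ge H(Y_1^n)\ge I(Z_1^n;Y_1^n)+I(\xi;Y_1^n\mid Z_1^n). \tag{4.2}$$

Let $(Z,Y)$ be the pair at a uniformly random index, and let $\alpha:=\Pr(Y\text{ inner}\mid Z\ne0)$.

*The first term.* This is at least $nI(Z;Y)$. A letter that is not inner forces $Z\ne0$, and occurs with probability $(1-\alpha)t$. An inner letter determines $Z$ once we know whether $Z=0$. With $H_2$ the binary entropy, it follows that $H(Z\mid Y)\le H_2(\alpha t)+(1-\alpha)t\log k$. Also $H(Z)=H_2(t)+t\log k$. By concavity of $H_2$,

$$I(Z;Y)-t\log k\ge(1-\alpha)t\log\frac{1-t}{tk}\ge(1-\alpha)t.$$

*The second term.* Let $E_j$ be the event that $Z_i=j$ and $Y_i$ is inner for some $i$. This event is determined by $(Z_1^n,Y_1^n)$, and when it occurs, so is $\xi_j$. The second term in (4.2) is thus at least $\log M\sum_{j=1}^k\Pr(E_j)$.

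Let $N_j$ count the labels equal to $j$. It is binomial with mean $\bar n=n/(4k^2)\ge1$, so $EN_j^2\le2\bar n^2$. By the Cauchy–Schwarz inequality,

$$\alpha k\bar n=\alpha tn\le\sum_{j=1}^kE[N_j1_{E_j}]\le\Big(2k\bar n^2\sum_{j=1}^k\Pr(E_j)\Big)^{1/2}.$$

Hence $\sum_j\Pr(E_j)\ge\alpha^2k/2$.

Combining the two terms, the excess rate averaged over $\xi$ is at least

$$\frac{1-\alpha}{4k}+\frac{\alpha^2kb}{10n}\ge\frac{1-\alpha+\alpha^2}{10}\sqrt{\frac bn}\ge\frac3{40}\sqrt{\frac bn}.\qquad∎$$

## 5 Offline Performance of Lossy MLEs

We return to the exact tolerance. Now $X_1^n$ is an i.i.d. training sample from $P$. An estimate computed from it is shared by the encoder and the decoder, and is judged by its rate on fresh data. It need not have a finite description, so Theorem 3.1(a) does not apply.

The usual uniform convergence arguments are unavailable, because translates of a convex body can have infinite VC dimension when $d\ge3$ [18]. We use Helly's theorem instead. A *corner* of the sample is the lexicographically smallest point of a nonempty intersection of at most $d$ of the balls $X_i+K$.

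**Theorem 5.1. (Uniform rate for lossy MLEs)** *For every norm, every sample has an exact lossy MLE supported on its corners. Let $\hat Q_n$ be any measurable choice of one, and put*

$$\check Q_n:=\frac{m\hat Q_n+NU}{m+N},\qquad m:=\Big\lceil\frac{\sqrt{Nn/d}}{\log(en)}\Big\rceil.$$

*For every i.i.d. source on $S$ and every $n\ge N$,*

$$E\,R(P,\check Q_n)-R(P)\le2\sqrt{\frac{dN}n}\,\log(en)+\frac{d\log^2(en)}n,$$

*and $R(P,\check Q_n)\to R(P)$ a.s.*

**Theorem 5.2. (Offline lower bound)** *For every norm in dimension $d\ge2$ there is a $c>0$ such that, for all large $n$, every estimator $\bar Q_n:S^n\to\Theta$ satisfies*

$$\sup_P\big[E\,R(P,\bar Q_n)-R(P)\big]\ge c/\sqrt n.$$

For comparison, the lossless rate on a fixed finite alphabet is $1/n$. Our likelihood has the same form as the likelihood for censored data [23]. For correctly specified multivariate interval censoring, under density assumptions, the MLE has squared Hellinger rate at most $n^{-2/3}$ up to logarithms [5]. The exponent $1/2$ also occurs in the different problem of designing fixed-rate quantizers for squared error [2].

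### 5.1 Proof of Theorem 5.1

*Corners.* We use a standard argument [15, Section 8.1]. Suppose $y$ lies in some of the balls $X_i+K$, and let $z$ be the lexicographically smallest point of their intersection. These balls and the convex set $\{y':y'<_{\rm lex}z\}$ have no common point. By Helly's theorem, the same is true of that set and at most $d$ of the balls. So $z$ is a corner.

Moving mass from $y$ to $z$ does not decrease the likelihood, and mass outside all the balls can be moved to any corner. There are finitely many corners, so a maximizer supported on them exists.

Fix any $Q$ with $R(P,Q)<\infty$, and write $f=f_Q$ and $\hat f=f_{\hat Q_n}$. Differentiating the log-likelihood at $\hat Q_n$ in the direction of $Q$ gives

$$\frac1n\sum_i\frac{f(X_i)}{\hat f(X_i)}\le1. \tag{5.1}$$

*An exponential bound.* Let $\Lambda=\log(em)$. For $u\le\Lambda-1$ we have

$$\exp\big((1-e^u)/\Lambda\big)\le1-u/\Lambda.$$

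Indeed, $e^u-1+\Lambda\log(1-u/\Lambda)$ vanishes at $0$ and has derivative $e^u-\Lambda/(\Lambda-u)$. For $u\le0$ this derivative is at most $e^u-1/(1-u)\le0$. For $0\le u\le\Lambda-1$ it is at least $e^u-1-u\ge0$. Consequently, any integrable function $u\le\Lambda-1$ with mean $\bar u=\int u\,dP$ satisfies

$$E\exp\big((\bar u+1-e^{u(X)})/\Lambda\big)\le e^{\bar u/\Lambda}(1-\bar u/\Lambda)\le1. \tag{5.2}$$

We apply this through a sample compression argument [12]. Each $\mathbf j\in\{1,\dots,n\}^{md}$, read as $m$ groups of $d$ indices, specifies $m$ corners $z_1,\dots,z_m$. (Use $p_1$ when an intersection is empty.) Define

$$g_{\mathbf j}(x)=\frac{1+\#\{l:\|x-z_l\|\le1\}}m,\qquad V=\max_{\mathbf j}\Big[\int\log\frac f{g_{\mathbf j}}\,dP+1-\frac1n\sum_i\frac{f(X_i)}{g_{\mathbf j}(X_i)}\Big].$$

For fixed $\mathbf j$, condition on the at most $md$ observations that it names. Then $u=\log(f/g_{\mathbf j})\le\Lambda-1$ is a fixed function, and (5.2) applies to each remaining observation. Each named observation has $\bar u+1-e^{u(X_i)}\le\Lambda$. Summing over $\mathbf j$ gives

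$$E\,e^{nV/\Lambda}\le(en)^{md}. \tag{5.3}$$

*Averaging.* Hold the sample fixed, and draw $\mathbf j$ so that $z_1,\dots,z_m$ are i.i.d. with law $\hat Q_n$. Then $g_{\mathbf j}$ has mean $\hat f+1/m$. By (2.1), $1/g_{\mathbf j}$ has mean at most $1/\hat f$. Jensen's inequality and (5.1) give

$$V\ge\int\log\frac f{\hat f+1/m}\,dP.$$

Since $f_{\check Q_n}\ge(m\hat f+1)/(m+N)$, we obtain

$$R(P,\check Q_n)\le R(P,Q)+V+N/m.$$

By (5.3), $EV\le\Lambda md\log(en)/n$. For $n\geq N$ we have $m\le n$, so $\Lambda\le\log(en)$. Substituting the value of $m$ and taking the infimum over $Q$ proves the bound in expectation. By (5.3) and the Borel–Cantelli lemma, $V\le\Lambda(md+2)\log(en)/n$ eventually, a.s. Applying this along a minimizing sequence of $Q$ proves the a.s. convergence. ∎

### 5.2 Proof of Theorem 5.2

As in Section 4, we hide rare letters in a known source. The known part penalizes any codebook distribution that tries to cover many of them at once.

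**Lemma 5.3. (Rare letters)** *Let $d\ge2$. There is a constant $A\ge1$, depending only on the norm, with the following property. For every $k\ge1$ and $\eta>0$, there are a distribution $P_0$ on $3K$, Borel functions $g:\mathbb R^d\to[1,4]$ and $s:\mathbb R^d\to[0,1]$, and independent random points $\xi_1,\dots,\xi_k\in3K$ such that:*

*(i) $\int_{y+K}g\,dP_0\le1-s(y)$ for all $y$;*

*(ii) for all $y$, the count $\#\{j:\xi_j\in y+K\}$ is at most $A(1+ks(y))$, and its mean is at most $A(\eta+ks(y))$;*

*(iii) for every value of $\xi$, some $Q$ has $f_Q(\xi_j)\ge1/(2k)$ for all $j$ and $R(P_0,Q)\le\int\log g\,dP_0+A/k^2$.*

*Proof.* Suppose first that $K$ is not a polytope, so that it has infinitely many extreme points. For an extreme point $v$ we have $K\cap(2v+K)=\{v\}$. Take $k$ disjoint finite groups of at least $1/\eta$ extreme points each, and let $\xi_j/2$ be uniform on group $j$. Let $P_0$ be the point mass at $0$, $g=1$ and $s=1_{K^c}$. Then (i)–(iii) hold with $A=1$ and $Q$ uniform on the $\xi_j/2$.

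Now let $K$ be a polytope. Among linear functionals of norm one, those with a unique maximizer on $K$ are dense. Choose one such functional $\phi$, with maximizer $v$. Since $d\ge2$, we can choose another, $\psi$, with maximizer $v'$ and with $|\psi(v)|$ as small as we like. Rescaling $v-\psi(v)v'$ then gives a vector $w$ with

$$\phi(w)=1,\qquad\psi(w)=0,\qquad\|w-v\|\le1.$$

For some $\kappa\in(0,1]$ and all $z\in K$,

$$\phi(z)\le1-\kappa\|z-v\|,\qquad\psi(z)\le1-\kappa\|z-v'\|, \tag{5.4}$$

since by convexity it suffices to check the vertices. Let $\theta(y)$ be the distance from $y$ to the line $\mathbb Rw$, and put $s(y)=\frac12\min\{1,\kappa\theta(y)\}$.

*Property (i).* Let $\gamma:[-1,2]\to3K$ be linear between consecutive integers, with values $-v,\ w-v,\ v,\ v+w$ at $-1,0,1,2$. Then $\phi(\gamma(\tau))=\tau$, so

$$I(y):=\{\tau:\gamma(\tau)\in y+K\}\subseteq[\phi(y)-1,\phi(y)+1].$$

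We claim that the Lebesgue measure of $I(y)$ is at most $2-2s(y)$. We may assume that it exceeds 1. Then either $\tau_1:=\max I(y)\ge1$ or $\tau_0:=\min I(y)\le0$. In the first case $\gamma(\tau_1)\in v+\mathbb Rw$, and (5.4) at $z=\gamma(\tau_1)-y$ gives $\tau_1\le\phi(y)+1-\kappa\theta(y)$. In the second case, $z=y-\gamma(\tau_0)$ similarly gives $\tau_0\ge\phi(y)-1+\kappa\theta(y)$. The claim follows.

Let $\mu$ put mass $\frac14$ at each of $0$ and $1$, and spread mass $\frac12$ uniformly over $[0,1]$. On $[-1,2]$, the function $F(\tau):=\mu[\tau-1,\tau+1]$ takes values in $[\frac14,1]$ and has integral 2. Let $P_0$ be the law of $\gamma(\tau)$ when $\tau$ has density $F/2$. Put $g(\gamma(\tau))=1/F(\tau)$, and $g=1$ elsewhere. The integral in (i) is half the measure of $I(y)$, so (i) holds.

*Property (ii).* Let $\xi_j=v'+\sigma_jw$, with the $\sigma_j$ independent and uniform on $((j-1)/k,j/k)$. If $v'+\sigma w\in y+K$, then (5.4) gives

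$$\kappa|\sigma-\phi(y)|\le\kappa\|\sigma w-y\|\le\psi(y)\le\theta(y).$$

So all such $\sigma\in[0,1]$ lie in an interval of length $4s(y)/\kappa^2$. (When $\kappa\theta(y)>1$, this length exceeds 1.) The count in (ii) is therefore at most $2+4ks(y)/\kappa^2$, and its mean is at most $4ks(y)/\kappa^2$.

*Property (iii).* For $\sigma\in[0,1]$ we have $I(\sigma w)=[\sigma-1,\sigma+1]$. Indeed, at $\tau=\sigma-1,\,0,\,1,\,\sigma+1$, the point $\gamma(\tau)-\sigma w$ equals $-v,\ (1-\sigma)w-v,\ v-\sigma w,\ v$. All four lie in $K$, and convexity gives the rest.

Replace the uniform part of $\mu$ by masses $1/(2k)$ at the $\sigma_j$, and let $Q$ be the image of this measure under $\sigma\mapsto\sigma w$. Then $f_Q(\xi_j)\ge1/(2k)$. The function $G(\tau):=f_Q(\gamma(\tau))$ satisfies $G\ge\frac14$, $\int G=2$ and $|G-F|\le1/k$. Hence

$$R(P_0,Q)-\int\log g\,dP_0=\int_{-1}^2\frac F2\log\frac FG\le\int_{-1}^2\frac{(F-G)^2}{2G}\le\frac6{k^2}.$$

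So $A=6/\kappa^2$ suffices. ∎

To prove the theorem, apply the lemma with

$$k=\lceil\sqrt n\rceil,\qquad\beta=e^{4A+4},\qquad\eta=1/\beta,\qquad t=\frac1{2A\beta k}.$$

Draw labels as in (4.1), independently of $\xi$. A label $j\ge1$ produces $\xi_j$, and the label $0$ produces a fresh sample from $P_0$. Given $\xi$, the data are i.i.d. with some law $P_\xi$. Writing $r_0=\int\log g\,dP_0$, property (iii) gives

$$R(P_\xi)\le(1-t)r_0+t\log(2k)+A/k^2. \tag{5.5}$$

Let $J$ be the set of labels $j\geq1$ that never occur. Then $E|J|\ge k-nt\ge k/2$. Apply the inequality $-\log f\ge\log q+1-qf$ with $q=g$ on the $P_0$ part, $q=\beta k$ at $\xi_j$ for $j\in J$, and $q=k$ at the other $\xi_j$. By (i) and (ii),

$$R(P_\xi,\bar Q_n)\ge(1-t)r_0+t\log k+\frac{t|J|}k\log\beta+1-\int\Psi\,d\bar Q_n,$$

where

$$\Psi(y):=1-s(y)+tA(1+ks(y))+t\beta\,\#\{j\in J:\xi_j\in y+K\}.$$

Condition on the labels and the data. This fixes $J$ and $\bar Q_n$, while the $\xi_j$ with $j\in J$ keep their original laws. By (ii), the conditional mean of $\Psi(y)$ is at most

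$$1+2At-s(y)\big(1-tAk(1+\beta)\big)\le1+2At.$$

Subtracting (5.5), the average excess rate is at least

$$t\big(\tfrac12\log\beta-2A-\log2\big)-A/k^2\ge t-A/k^2.$$

For large $n$ this is at least $t/2$, which has order $n^{-1/2}$. ∎

### 5.3 Remarks about Theorem 5.1

**The choice of maximizer matters.** Theorem 5.1 is false for arbitrary exact lossy MLEs. The following example adapts the paraboloid construction of [18].

Let $F_1,F_2,\dots$ list the finite unions of closed intervals in $[0,1]$ with rational endpoints. Let $\Gamma$ be the compact set of points $(\sigma,\tau,\sigma^2+\tau^2-3)$ for which either $\sigma=0$ and $\tau\in[0,1]$, or $\sigma=1/j$ and $\tau\in F_j$. The convex hull $K$ of $\Gamma\cup(-\Gamma)$ is the unit ball of a norm on $\mathbb R^3$. The set $-\Gamma$ lies strictly above the paraboloid, so by strict convexity $K$ meets the paraboloid exactly in $\Gamma$.

Let $X=(0,\tau,\tau^2-3)$ with $\tau$ uniform on $[0,1]$, so that $R(P)=0$. The letter $y_j=-(1/j,0,1/j^2)$ reproduces $X$ exactly when $\tau\in F_j$. Given a sample, take the first $F_j$ of length at most $1/2$ that contains all the observed values of $\tau$. The point mass at $y_j$ has lossy likelihood 1. Yet after the smoothing of Theorem 5.1, its rate is at least $\frac12\log(1+m/N)$, which tends to infinity.

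**Limitations.** The results of this section assume independent data. A factor of $\log n$ separates Theorems 5.1 and 5.2. We do not claim that the upper bounds in Theorems 4.1 and 5.1 are sharp when $d=1$.

## 6 Conclusions

The hypotheses that make lossy MLEs consistent do not guarantee the existence of a universal code. Under a maximum-error criterion, lossy MDL codes achieve the rate associated with the open error ball, and for each i.i.d. source no code does better except on a null set of translates (Theorem 3.1). The worst-case loss is exactly $\log i^*(K)$ (Theorem 3.2). For Euclidean error in dimension at least two, a small slack $e^{-b}$ reduces it to order $\min\{1,\sqrt{b/n}\}$ (Theorem 4.1). Offline training on i.i.d. data avoids this loss: a smoothed lossy MLE supported on corners is minimax optimal up to a logarithm for every norm in dimension at least two (Theorems 5.1 and 5.2). We do not know whether some offline estimator achieves $R(P)$ for every norm and every stationary ergodic source.
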